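# Multitask Diffusion Inherits the Moment Stability of Its Nodes Exactly at the Even Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multitask diffusion strategy of Wang, Tay and Hu is stable in the mean, for all cooperation weights, if its nodes are stable in the mean. We determine the moments of the error norm for which the same principle holds. If $p$ is an even integer, the network is stable in the $p$-th moment for all weights, including time-varying ones, if and only if each node is. No small step-size approximation or Gaussian assumption is needed, and $p=2$ gives the exact step-size region for weight-independent mean-square stability. For every other $p>0$ the principle fails, already with two nodes and two-dimensional parameters. We also quantify the failure. Stability of the nodes at an integer order $q\ge2$ guarantees stability of the network up to order $2\lfloor q/2\rfloor$ and no further. For every $q<2$, nodes that are stable at order $q$ can form a network that is stable in the mean and diverges almost surely.

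## I. Introduction

In an adaptive network, each node runs a filter on its own data stream and mixes the result with the estimates of its neighbors [2]. The mixing weights are tuned for performance and change when links fail. It is therefore useful to know whether stability can be certified one node at a time. For diffusion least-mean-squares (LMS) strategies this is possible in the mean, whereas for consensus strategies it is not [3].

Wang, Tay and Hu [1] extended this property to multitask networks, in which clusters estimate different parameters. Their Theorem 1 shows that the strategy they call MAIC (multitask adapt, inter-cluster cooperation, and then combine) is stable in the mean for all weights if each node is. This controls the expected error vector but not its size. Their mean-square criterion, Theorem 2 of [1], involves a matrix that depends on all the weights, and the dependence is removed only by neglecting terms of second order in the step-sizes.

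Small step-sizes are likewise required in the analyses [4]–[6]. Chen and Sayed [7] give an explicit sufficient condition that is independent of the weights, but it can be conservative by a factor proportional to the filter length (Section V). The closest result we know is that of Ghazanfari-Rad and Labeau [8], who show that the single-node mean-square condition suffices for a diffusion network when the regressors are Gaussian with covariance proportional to the identity. For a single node with general regressors, the threshold is given by Défossez and Bach [9]. Other moments have been studied for normalized filters, whose updates are nonexpansive [10]. For consensus-type stochastic gradient descent, Gürbüzbalaban *et al.* [11] show that communication can raise or lower a bound on the tail index. These works do not determine at which orders a diffusion network inherits stability from its nodes.

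This paper answers that question. The contributions are the following.

- For even $p$, the worst decay rate of the network over all weights equals the rate of its slowest node (Theorem 1). The resulting error bound does not depend on the size or topology of the network. Corollary 1 gives the exact mean-square step-size region.
- For every $p>0$ that is not an even integer, two nodes that are stable at order $p$ can form a network that is unstable at order $p$ (Theorem 2).
- We find the largest order guaranteed by stability of the nodes at order $q$, for all $q<4$ and all $q\in[2m,2m+1]$ with $m$ an integer. For the other $q$ we give upper and lower bounds (Theorem 3).

Theorem 1 combines the known Kronecker formula for the $p$-radius [12], [13] with the symmetry of the LMS update. The special role of even integers parallels the Hardy–Littlewood majorant problem (see [14]). Two of our counterexamples use orthonormal bases and regular polygons, which are known to minimize frame energies at non-even exponents [15], [16].

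Section II describes the model. Section III treats the even orders and Section IV the other orders. Section V gives examples and Section VI concludes. Proofs are in the appendices.

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $e_j$ for the standard basis vectors, and $X^{\otimes p}$ for the $p$-th Kronecker power. For a random vector or matrix, $\|x\|_p=(\mathbb E\|x\|^p)^{1/p}$. For a random vector with blocks $x_1,\dots,x_N$, we set $\|x\|_{p,\infty}=\max_k\|x_k\|_p$. Even orders are $2,4,6,\dots$

## II. Problem Formulation

### A. Network and Data Model

The $N$ nodes of a graph are partitioned into clusters. Node $k$ estimates a random vector $w_k^\circ\in\mathbb R^M$, shared by its cluster, from the observations
$$
d_{k,i}=u_{k,i}^Tw_k^\circ+v_{k,i},\qquad i\ge1 .
$$
The following assumptions hold throughout.

**Assumption 1.** The tuples $(u_{k,i})_{k=1}^N$ are independent and identically distributed (i.i.d.) over $i$, and $R_{u,k}=\mathbb E\,u_{k,i}u_{k,i}^T$ is positive definite.

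**Assumption 2.** The tuples $(v_{k,i})_{k=1}^N$ are i.i.d. over $i$ and have zero mean.

**Assumption 3.** The regressor process, the noise process and the tuple of parameters are mutually independent.

This is the model of [1], with temporal whiteness read as independence, as the analysis there requires. We do not assume independence across nodes.

### B. The Multitask Diffusion Strategy

Starting from deterministic estimates $w_{k,0}$, MAIC with step-sizes $\mu_k>0$ computes
$$
\begin{aligned}
\psi_{k,i}&=w_{k,i-1}+\mu_ku_{k,i}(d_{k,i}-u_{k,i}^Tw_{k,i-1}),\\
\phi_{k,i}&=\sum_\ell g_{\ell k,i}\,\psi_{\ell,i},\\
w_{k,i}&=\sum_\ell a_{\ell k,i}\,\phi_{\ell,i}.
\end{aligned}
$$
The matrices $G_i=[g_{\ell k,i}]$ and $A_i=[a_{\ell k,i}]$ are nonnegative and their columns sum to one. Off the diagonal, $G_i$ is supported on links between clusters and $A_i$ on links within clusters. We call any such deterministic sequence *admissible*. In [1] the analyzed weights are constant. Our bounds extend by conditioning to random weights that are independent of the data and parameters. Weights computed from the data are not covered.

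## III. Stability Analysis

### A. Network Error Recursions

Let $H_{k,i}=I_M-\mu_ku_{k,i}u_{k,i}^T$, and let $c_{\ell k,i}$ be the entries of $G_iA_i$, whose columns also sum to one. Stacking the errors $\widetilde w_{k,i}=w_k^\circ-w_{k,i}$ gives
$$
\widetilde w_i=\mathcal B_i\widetilde w_{i-1}-s_i+r_i, \tag{1}
$$
where the $k$-th blocks are
$$
(\mathcal B_ix)_k=\sum_\ell c_{\ell k,i}H_{\ell,i}x_\ell,\quad
s_{k,i}=\sum_\ell c_{\ell k,i}\mu_\ell u_{\ell,i}v_{\ell,i},\quad
r_{k,i}=\sum_\ell c_{\ell k,i}(w_k^\circ-w_\ell^\circ).
$$
Put $\Phi_{i,j}=\mathcal B_i\cdots\mathcal B_{j+1}$, with $\Phi_{i,i}=I$. If $\mathbb E\|u_{k,i}\|^{2p}<\infty$ for all $k$, define
$$
\gamma_k(p)=\lim_{n\to\infty}\|H_{k,n}\cdots H_{k,1}\|_p^{1/n},\qquad
\Gamma(p)=\limsup_{n\to\infty}\,\sup_{j\ge0}\|\Phi_{j+n,j}\|_p^{1/n}.
$$
The first limit exists by submultiplicativity. Node $k$ is *$p$-stable* if $\gamma_k(p)<1$, and MAIC is *$p$-stable* if $\Gamma(p)<1$. Stability at one order implies stability at all lower orders.

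Stability in the mean is a weaker requirement. For a node it is the condition
$$
\mu_k<2/\lambda_{\max}(R_{u,k}), \tag{2}
$$
which is the hypothesis of [1, Theorem 1].

### B. Even-Order Error Analysis

**Theorem 1** (Stability at even orders). *Let $p$ be even, let $\mathbb E\|u_{k,i}\|^{2p}<\infty$ for all $k$, and put $\gamma=\max_k\gamma_k(p)$. On every clustered network,*
$$
\max_{\text{admissible weights}}\Gamma(p)=\gamma=\max_k\rho\big(\mathbb E H_{k,i}^{\otimes p}\big)^{1/p}, \tag{3}
$$
*where $\rho$ is the spectral radius. Hence MAIC is $p$-stable for all admissible weights if and only if every node is $p$-stable. In that case, for all $i$,*
$$
\|\widetilde w_i\|_{p,\infty}\le M^{1/4}\left[\gamma^i\|\widetilde w_0\|_{p,\infty}+\frac{\kappa_p\,\sigma}{\sqrt{1-\gamma^2}}+\frac{\bar g\,\Delta}{1-\gamma}\right]. \tag{4}
$$
*Here $\sigma=\max_k\mu_k\|u_{k,i}v_{k,i}\|_p$, $\Delta=\max_{k,\ell}\|w_k^\circ-w_\ell^\circ\|_p$ and $\bar g=\sup_{k,i}(1-g_{kk,i})$, with $\sigma$ and $\Delta$ assumed finite. The constant $\kappa_p$ depends only on $p$, and $\kappa_2=1$.*

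*Proof:* See Appendix A.

The three terms of (4) account for the initial error, the measurement noise and the mismatch between tasks. For a common small step-size $\mu$, the quantity $1-\gamma$ is of order $\mu$, so the noise term has the usual order $\sqrt\mu$.

### C. Mean-Square Error Analysis

For constant weights, the criterion of [1, Theorem 2] is $\rho(\mathcal E)<1$, where $\mathcal E=\mathbb E[\mathcal B_i^T\otimes\mathcal B_i^T]$. Theorem 1 reduces it to a test that each node can perform alone.

**Corollary 1** (Mean-square stability). *Let the regressors have finite fourth moments. MAIC is $2$-stable for all admissible weights if and only if $\mu_k<\mu_k^\star$ for all $k$, where*
$$
\frac1{\mu_k^\star}=\max_{P=P^T\ne0}\frac{\mathbb E\,(u_{k,i}^TPu_{k,i})^2}{2\operatorname{Tr}(R_{u,k}P^2)}. \tag{5}
$$
*For all constant admissible weights, $\rho(\mathcal E)\le\max_k\gamma_k(2)^2$.*

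*Proof:* See Appendix A.

The quantity (5) is the single-node threshold of [9]. The corollary shows that no choice of cooperation weights lowers it.

## IV. Loss of Stability at the Other Orders

Since stability is inherited in the mean and at every even order, one might expect it to be inherited in between. We now show that this is false at every intermediate order.

For $0<p\le q$, a *$(q,p)$-counterexample* is a network with the following properties.

1. There are two nodes, each forming a cluster, with $\mu_1=\mu_2=1$ and constant weights
$$
A=I_2,\qquad G=\begin{bmatrix}\eta&1-\eta\\1-\eta&\eta\end{bmatrix},\qquad0<\eta<1 .
$$
2. The regressors have zero mean, take finitely many values, are independent between the nodes, and satisfy (2).
3. Both nodes are $q$-stable.
4. For every $x\ne0$, the moment $\mathbb E\|\Phi_{i,0}x\|^p$ grows exponentially in $i$.

We equip such a network with a common deterministic parameter, i.i.d. Gaussian noise and any initial error $\widetilde w_0\neq0$. It is then stable in the mean and asymptotically unbiased by [1, Theorem 1]. Without cooperation, each node has a bounded $q$-th error moment, by summing a geometric series. With cooperation, $\widetilde w_i-\Phi_{i,0}\widetilde w_0$ is symmetrically distributed given the regressors, so
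$$
\mathbb E\|\widetilde w_i\|^p\ge\tfrac12\,\mathbb E\|\Phi_{i,0}\widetilde w_0\|^p\to\infty .
$$

**Theorem 2** (Failure at all other orders). *If $p>0$ is not an even integer, there is a $(p,p)$-counterexample with $M=2$. Thus $p$-stability of the nodes implies $p$-stability of MAIC, for all networks, data and admissible weights, if and only if $p$ is an even integer.*

*Proof:* See Appendices B and C.

For $p\ge1$ the dimension cannot be reduced. If $M=1$, or if the regressor laws are rotation invariant, then $\mathbb E\|H_{k,i}x\|^p=\gamma_k(p)^p\|x\|^p$. The path expansion in Appendix A then gives $\Gamma(p)\le\max_k\gamma_k(p)$.

In higher dimensions, cooperation can destroy a whole interval of moments.

**Theorem 3** (Extent of the loss). *Let $q>0$, $m=\lfloor q/2\rfloor$ and $2m<p\le q$.*

*(a) If $p>2q-2m-2$, there is a $(q,p)$-counterexample. This condition is automatic when $q\le2m+1$.*

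*(b) If $2<q<4$, there is a $(q,p)$-counterexample.*

*(c) If $q<2$, one network is a $(q,p)$-counterexample for all $0<p\le q$, and in it $\|\widetilde w_i\|\to\infty$ exponentially fast, almost surely.*

*Proof:* See Appendices B and D.

Let $p^\star(q)$ be the supremum of the orders $p$ at which every network of $q$-stable nodes is stable, with $\sup\emptyset=0$. Theorems 1–3 and monotonicity in the order give
$$
p^\star(q)=2\lfloor q/2\rfloor\qquad\text{if }q<4\text{ or }q\in[2m,2m+1]. \tag{6}
$$
This covers every integer $q$. For $2m+1<q<2m+2$ with $m\ge2$, we prove only that $2m\le p^\star(q)\le2q-2m-2<q$. Part (c) shows that mean-square stability is the weakest moment-stability condition on the nodes that rules out almost sure divergence of the network.

## V. Illustrative Examples

### A. Gaussian Regressors

For zero-mean Gaussian $u$ with covariance $R$, we have $\mathbb E(u^TPu)^2=(\operatorname{Tr}RP)^2+2\operatorname{Tr}(RPRP)$. Let $\lambda_{k,j}$ be the eigenvalues of $R_{u,k}$. After diagonalizing $R_{u,k}$ and applying the Cauchy–Schwarz inequality, the condition $\mu_k<\mu_k^\star$ becomes the classical single-filter condition
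$$
\mu_k\lambda_{\max}(R_{u,k})<1,\qquad\sum_{j=1}^M\frac{\mu_k\lambda_{k,j}}{1-\mu_k\lambda_{k,j}}<2 .
$$
By Corollary 1 it is exact for the network, even when the covariances of different nodes do not commute. For $R_{u,k}=\sigma_{u,k}^2I_M$ it reduces to the bound $\mu_k<2/((M+2)\sigma_{u,k}^2)$ of [8].

### B. Comparison with the Energy Condition

For LMS data without exchange of gradients, the condition of [7] implies $\mathbb EH_{k,i}^2\prec I_M$. The following example separates this from (5).

Let $M\ge2$ and $\epsilon=M^{-2}$. With probability $\epsilon$, let $u$ be uniform on $\{\pm\frac12\}^M$. Otherwise let $u$ be uniform on $\{\pm e_2,\dots,\pm e_M\}$. Then $e_1^T(\mathbb EH^2)e_1=1+\frac{\epsilon\mu}4(\frac{\mu M}4-2)$, so the energy condition forces $\mu<8/M$.

For symmetric $P\ne0$, put $D=\sum_{j\ge2}P_{jj}^2$. Using $(\operatorname{Tr}P)^2\le2P_{11}^2+2(M-1)D$, we find
$$
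2\operatorname{Tr}(RP^2)-\mathbb E(u^TPu)^2\ge\frac{3\epsilon}8\|P\|_F^2+\left[\frac{1-\epsilon}{M-1}-\frac{\epsilon(M-1)}8\right]D>0 .
$$
Hence $\mu^\star>1$, and Corollary 1 allows step-sizes more than $M/8$ times as large.

## VI. Conclusion

Multitask diffusion inherits the $p$-th moment stability of its nodes, regardless of the weights, precisely when $p$ is an even integer. In particular, the weights of MAIC can be redesigned freely without endangering mean-square stability, over the full single-node range of step-sizes. At other orders, strong cooperation between nodes with impulsive regressors can destroy stability, although the network remains stable in the mean. The exact value of $p^\star(q)$ for $2m+1<q<2m+2$ and $m\ge2$ is left open.

## Appendix A: Proof of Theorem 1 and Corollary 1

**Lemma 1.** *Let $p$ be even and $T_k=\mathbb EH_{k,i}^{\otimes p}$. Then $\rho(T_k)=\gamma_k(p)^p$. For any nodes $k_1,\dots,k_n$ and any random $x\in\mathbb R^M$ independent of the regressors at times $j+1,\dots,j+n$,*
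$$
\|H_{k_n,j+n}\cdots H_{k_1,j+1}x\|_p\le M^{1/4}\gamma^n\|x\|_p .
$$

*Proof:* Let $y$ be the vector on the left, and let $h=\operatorname{vec}(I_M)^{\otimes p/2}$. Then $\|y\|^p=h^Ty^{\otimes p}$ and $\|h\|=M^{p/4}$. Independence over time gives
$$
\mathbb Ey^{\otimes p}=T_{k_n}\cdots T_{k_1}\mathbb Ex^{\otimes p}.
$$
Each $T_k$ is symmetric, so $\|T_k\|=\rho(T_k)$. Therefore
$$
\mathbb E\|y\|^p\le M^{p/4}\rho(T_{k_n})\cdots\rho(T_{k_1})\,\mathbb E\|x\|^p .
$$
Taking all $k_l=k$ and letting $x$ run through a basis gives $\gamma_k(p)^p\le\rho(T_k)$. Conversely,
$$
\rho(T_k)^n=\|\mathbb E(H_{k,n}\cdots H_{k,1})^{\otimes p}\|\le\mathbb E\|H_{k,n}\cdots H_{k,1}\|^p .
$$
Both claims follow. ∎

*Proof of Theorem 1:* For $i>j$, expanding the product over paths in the network gives
$$
(\Phi_{i,j}x)_k=\sum_{k_{j+1},\dots,k_i}\Big(\prod_{t=j+1}^ic_{k_tk_{t+1},t}\Big)H_{k_i,i}\cdots H_{k_{j+1},j+1}\,x_{k_{j+1}},\qquad k_{i+1}=k .
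$$
The coefficients are nonnegative and sum to one. If $x$ is independent of the regressors after time $j$, Minkowski's inequality and Lemma 1 yield
$$
\|\Phi_{i,j}x\|_{p,\infty}\le M^{1/4}\gamma^{i-j}\|x\|_{p,\infty}. \tag{7}
$$
Applying (7) to a basis gives $\Gamma(p)\le\gamma$. The admissible choice $A_i=G_i=I_N$ attains equality, which proves (3).

Iterating (1) gives
$$
\widetilde w_i=\Phi_{i,0}\widetilde w_0-\sum_{j=1}^i\Phi_{i,j}s_j+\sum_{j=1}^i\Phi_{i,j}r_j .
$$
The vectors $s_j$ and $r_j$ are independent of the regressors after time $j$, and $\|s_j\|_{p,\infty}\le\sigma$. Since $A_j$ mixes only within clusters, the weights $c_{\ell k,j}$ with $\ell$ outside the cluster of $k$ sum to at most $\bar g$. Hence $\|r_j\|_{p,\infty}\le\bar g\Delta$, and (7) gives the first and third terms of (4).

Given the regressors, the vectors $y_j=(\Phi_{i,j}s_j)_k$ are independent and centered. For such vectors in a Euclidean space, the Marcinkiewicz–Zygmund inequality states that
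$$
\mathbb E\Big\|\sum_jy_j\Big\|^p\le\kappa_p^p\,\mathbb E\Big(\sum_j\|y_j\|^2\Big)^{p/2},
$$
where $\kappa_p$ depends only on $p$ and $\kappa_2=1$. We apply it conditionally, average over the regressors, and use Minkowski's inequality in $L^{p/2}$ and (7). This gives
$$
\Big\|\sum_jy_j\Big\|_p^2\le\kappa_p^2\sum_j\|y_j\|_p^2\le\frac{\kappa_p^2M^{1/2}\sigma^2}{1-\gamma^2},
$$
which is the remaining term. ∎

*Proof of Corollary 1:* Fix a node and drop its index. The map $\mathcal T(P)=\mathbb E\,HPH$ on symmetric matrices is self-adjoint for the Frobenius inner product. Its spectral radius is at most $\gamma_k(2)^2$, because it is a restriction of $T_k$. It is at least $\gamma_k(2)^2$, because $\mathbb E\|H_n\cdots H_1\|_F^2=\operatorname{Tr}\mathcal T^n(I)$.

The map preserves positive semidefiniteness. Splitting $P$ into its positive and negative parts therefore gives $|\langle P,\mathcal TP\rangle|\le\langle|P|,\mathcal T|P|\rangle$, so the spectral radius is the largest eigenvalue. Thus
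$$
\gamma_k(2)^2=\max_{P=P^T,\ \|P\|_F=1}\left[1-2\mu\operatorname{Tr}(RP^2)+\mu^2\mathbb E(u^TPu)^2\right].
$$
This is less than one exactly when $\mu<\mu^\star$, and Theorem 1 gives the first claim. The second follows from $\|\mathcal E^n\|\le\mathbb E\|\Phi_{n,0}\|^2$ and (3). ∎

## Appendix B: Construction of the Two-Node Networks

Let $z_1,z_2$ be random vectors with finitely many values, which together span $\mathbb R^M$. If they are given in a larger space, we restrict to this span. Let $z_0$ have the equal mixture of their laws.

Fix $\delta>0$ and an even integer $n$. Independently over nodes and times, let
$$
u_{k,i}=\begin{cases}\pm z_k&\text{with probability }1/n,\\ \pm\sqrt{\delta M/n}\;e_\iota&\text{otherwise},\end{cases} \tag{8}
$$
with a fair sign, a fresh copy of $z_k$, and $\iota$ uniform on $\{1,\dots,M\}$. We call the corresponding factors $H_{k,i}$ *large* and *small*. Since
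$$
R_{u,k}=\frac1n\mathbb Ez_kz_k^T+\Big(1-\frac1n\Big)\frac\delta nI_M,
$$
Assumption 1 and property 2 hold for large $n$.

For $k=1,2$, let $\Psi_k^{(n)}=H_{k,n}\cdots H_{k,1}$. When $\eta=0$, the matrix $\Phi_{n,0}$ is block diagonal, and each block is a product of $n$ factors taken alternately from the two nodes. Let $\Psi_0^{(n)}$ denote either block. For $k=0,1,2$, define
$$
\Psi_k=e^{-\delta}(I-z_{k,\nu}z_{k,\nu}^T)\cdots(I-z_{k,1}z_{k,1}^T),
$$
where the $z_{k,l}$ are independent copies of $z_k$ and $\nu$ is an independent Poisson variable of mean one.

**Lemma 2.** *Let $k\in\{0,1,2\}$ and let $F$ be continuous with polynomial growth. As $n\to\infty$, $\mathbb EF(\Psi_k^{(n)}x)\to\mathbb EF(\Psi_kx)$ uniformly over $\|x\|=1$. If $\|z_0\|^2\ge2$ always, the same holds for $F=\log\|\cdot\|$.*

*Proof:* The number $\nu_n$ of large factors is binomial with parameters $(n,1/n)$ and converges in law to $\nu$. Given $\nu_n=l$, their positions form a uniform $l$-subset of $\{1,\dots,n\}$. The parities of these positions are asymptotically independent and fair. For $k=0$, the large factors are therefore asymptotically generated by independent copies of $z_0$.

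A run of $r\le n$ small factors is diagonal, with entries $(1-\delta M/n)^{B_j}$, where $B_j$ is binomial with parameters $(r,1/M)$. By Chebyshev's inequality, its difference from $e^{-\delta r/n}I$ tends to zero in probability, uniformly in $r$. The $l+1$ runs have total length $n-l$. Hence $\Psi_k^{(n)}\to\Psi_k$ in law.

For $n\ge2\delta M$, we have $\|\Psi_k^{(n)}\|\le C_0^{\nu_n}$ with $C_0\ge1$ independent of $n$, and $\mathbb Et^{\nu_n}\le e^{t-1}$ for all $t\ge1$. If $\|z_0\|^2\ge2$, the large factors have singular values at least one, so the smallest singular value of $\Psi_k^{(n)}$ is at least $e^{-2\delta M}$. In both cases, for unit vectors $x_n\to x$, the variables $F(\Psi_k^{(n)}x_n)$ are uniformly integrable and converge in law to $F(\Psi_kx)$. Compactness of the sphere gives uniform convergence. ∎

For $0<p\le q$, define
$$
\alpha=\max_{k=1,2}\ \max_{y\in\operatorname{supp}z_k}\mathbb E|y^Tz_k|^q,\qquad
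\beta=\min_{y\in\operatorname{supp}z_0}\mathbb E|y^Tz_0|^p .
$$
For each $\varepsilon\in(0,1)$, homogeneity and continuity give a constant $C=C(p,q,\varepsilon)\ge1$ such that, for all real $s,t$,
$$
|s-t|^q\le(1+\varepsilon)|t|^q+C|s|^q,\qquad
|s-t|^p\ge(1-\varepsilon)|t|^p-C|s|^p. \tag{9}
$$

**Lemma 3.** *Consider the regressors (8).*

*(i) If $q\delta\ge(1+\varepsilon)\alpha+C$, both nodes are $q$-stable for all large $n$.*

*(ii) If $p\delta\le(1-\varepsilon)\beta-C-2$, then for each large $n$, property 4 holds for all sufficiently small $\eta>0$.*

*(iii) If a sequence of pairs $(z_1,z_2)$ has $\beta\to\infty$ and $\limsup\alpha/\beta<1$, one of its members yields a $(q,p)$-counterexample.*

*Proof:* (i) Let $\Pi$ be the projection onto the orthogonal complement of $\operatorname{supp}z_k$, and put $V(x)=\mathbb E|z_k^Tx|^q+\|\Pi x\|^q$. This function is continuous, $q$-homogeneous and positive off the origin, so it is comparable to $\|x\|^q$. With $z,z'$ independent copies of $z_k$, (9) gives
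$$
\mathbb EV\big((I-zz^T)x\big)=\mathbb E\big|z'^Tx-(z'^Tz)(z^Tx)\big|^q+\|\Pi x\|^q\le\lambda V(x),
$$
where $\lambda=(1+\varepsilon)\alpha+C$. Since $\mathbb E\lambda^\nu=e^{\lambda-1}$,
$$
\mathbb EV(\Psi_kx)\le e^{\lambda-1-q\delta}V(x)\le e^{-1}V(x).
$$
By Lemma 2, for large $n$ we have $\mathbb EV(\Psi_k^{(n)}x)\le V(x)/2$ for all $x$. Iterating over blocks of $n$ steps gives $\gamma_k(q)<1$.

(ii) Put $W(x)=\mathbb E|z_0^Tx|^p$, which is comparable to $\|x\|^p$ because $\operatorname{supp}z_0$ spans $\mathbb R^M$. The second inequality in (9) gives
$$
\mathbb EW\big((I-z_0z_0^T)x\big)\ge\lambda'W(x),\qquad\lambda'=(1-\varepsilon)\beta-C>0 .
$$
Hence $\mathbb EW(\Psi_0x)\ge e^{\lambda'-1-p\delta}W(x)\ge eW(x)$.

For $x\in\mathbb R^{2M}$, let $\overline W(x)=W(x_1)+W(x_2)$. By Lemma 2, for large $n$ and $\eta=0$ we have $\mathbb E\overline W(\Phi_{n,0}x)\ge\frac52\overline W(x)$ for all $x$. The left side is jointly continuous in $(\eta,x)$. By homogeneity and compactness, it is at least $2\overline W(x)$ for all $x$ when $\eta$ is small. Iteration gives exponential growth along multiples of $n$. The matrices $\mathcal B_i$ are uniformly bounded, so the growth extends to all $i$.

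(iii) For small $\varepsilon$, some member of the sequence satisfies
$$
(1+\varepsilon)\alpha+C\le(1-\varepsilon)\beta-C-2 .
$$
Since $p\le q$, the value $\delta=((1+\varepsilon)\alpha+C)/q$ meets both (i) and (ii). ∎

## Appendix C: Proof of Theorem 2

Let $q=p$, $m=\lfloor p/2\rfloor$ and $J=m+2$. We use the classical Fourier expansion
$$
|\cos\theta|^p=\sum_{l\in\mathbb Z}b_le^{2\mathrm il\theta},\qquad b_0>0,\qquad b_{-l}=b_l=b_0\prod_{j=1}^l\frac{p/2-j+1}{p/2+j}\quad(l\ge1).
$$
It converges absolutely because $b_l=O(|l|^{-p-1})$. Since $m<p/2<m+1$, the coefficient $b_l$ is nonzero with sign $(-1)^{l-m-1}$ for $l\ge m+1$. In particular, $b_{Jl}<0$ for every odd $l$.

Define
$$
S(\theta)=\frac1J\sum_{j=0}^{J-1}|\cos(\theta+\pi j/J)|^p=\sum_{l\in\mathbb Z}b_{Jl}e^{2\mathrm iJl\theta}.
$$
Then
$$
S\Big(\frac\pi{2J}\Big)-S(0)=-2\sum_{l\text{ odd}}b_{Jl}>0 .
$$
For example, when $p=3$ the two values are $\sqrt3/4$ and $5/12$.

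Let $z_1$ be uniform on the vectors $\sqrt K(\cos(\pi j/J),\sin(\pi j/J))^T$ with $0\le j<J$, and let $z_2$ be its rotation by $\pi/(2J)$. Then
$$
\alpha=K^pS(0),\qquad\beta=\frac{K^p}2\Big[S(0)+S\Big(\frac\pi{2J}\Big)\Big].
$$
The ratio $\alpha/\beta$ is a constant less than one, and $\beta\to\infty$ as $K\to\infty$. Lemma 3(iii) gives the counterexample with $M=2$. The equivalence then follows from Theorem 1. ∎

## Appendix D: Proof of Theorem 3

### A. Part (a)

Let $L>2m+1$ be an odd prime, and let $\chi$ be the quadratic character of $\mathbb F_L$, with $\chi(0)=0$. Put $\tau=\max\{0,q-2m-1\}<1$. The hypotheses say that $p>2m+2\tau$.

Let $\mathcal P$ be the set of polynomials over $\mathbb F_L$ of degree at most $2m+1$ whose coefficient of $t^{2m+1}$ lies in a fixed set of $\lceil L^\tau\rceil$ elements. Then $|\mathcal P|=\lceil L^\tau\rceil L^{2m+1}\ge L^q$. For $f\in\mathcal P$, define real vectors indexed by $(t,s)\in\mathbb F_L^2$:
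$$
y_{1,f}(t,s)=\mathbf 1\{s=f(t)\},\qquad y_{2,f}(t,s)=L^{-1/2}\chi(s-f(t)).
$$
Let $z_k=y_{k,f}$ with $f$ uniform on $\mathcal P$.

Write $Z$ for the number of $t\in\mathbb F_L$ with $f(t)=f'(t)$. The standard identity $\sum_s\chi(s-a)\chi(s-b)=L\,\mathbf 1\{a=b\}-1$ gives
$$
y_{1,f}^Ty_{1,f'}=Z,\qquad y_{2,f}^Ty_{2,f'}=Z-1,\qquad
y_{1,f}^Ty_{2,f'}=L^{-1/2}\sum_t\chi\big(f(t)-f'(t)\big).
$$
We have $Z\le2m+1$ if $f\ne f'$, and $Z=L$ otherwise. Hence $\alpha\le(2m+1)^q+1$.

If $f-f'=h^2$ for a nonzero polynomial $h$ of degree at most $m$, the third inner product is at least $(L-m)/\sqrt L$. There are $(L^{m+1}-1)/2$ such squares, and adding or subtracting one preserves $\mathcal P$. Therefore
$$
\beta\ge\frac{L^{m+1}-1}{4|\mathcal P|}\left(\frac{L-m}{\sqrt L}\right)^p .
$$
The right side is of order $L^{p/2-m-\tau}$ and tends to infinity with $L$. Lemma 3(iii) applies. ∎

### B. Part (b)

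Let $L$ be a prime and $Q$ a power of $L$. Let $U$ be the group of $(L-1)$-th powers in $\mathbb F_Q^\times$, so that $|U|=(Q-1)/(L-1)$. For $(a,b)\in U\times\mathbb F_Q$, define
$$
S_1(a,b)=\{(t,at+b):t\in\mathbb F_Q\},\qquad S_2(a,b)=\{(t,at^L+b):t\in\mathbb F_Q\}.
$$
To generate the vector $z_k$, indexed by $\mathbb F_Q^2$, choose $(a,b)$ uniformly, and put independent fair signs on $S_k(a,b)$ and zeros elsewhere.

Fix a value $y$ of $z_0$ and condition on the set underlying $z_k$. Then $y^Tz_k$ is a sum of $j$ independent signs, where $j$ is the size of the intersection of the two underlying sets. Its second moment is $j$ and its fourth moment is at most $3j^2$. As $2<p\le q<4$, its $p$-th absolute moment is at least $j^{p/2}$ and its $q$-th is at most $3j^{q/2}$.

Two distinct sets of the same family share at most one point, because $t\mapsto t^L$ is a bijection. Hence
$$
\alpha\le3+\frac{3Q^{q/2}}{Q|U|}.
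$$
Since $q<4$, for each $L$ we can take $Q$ so large that $\alpha\le4$.

For $a,a'\in U$, the kernel of the additive map $t\mapsto at-a't^L$ has exactly $L$ elements, because $t^{L-1}=a/a'$ has $L-1$ solutions. Thus $|S_1(a,b)\cap S_2(a',b')|=L$ whenever $b'-b$ lies in the image of this map. This has probability $1/L$ when either $b$ or $b'$ is uniform. Consequently $\beta\ge\frac12L^{p/2-1}\to\infty$ as $L\to\infty$, and Lemma 3(iii) applies. ∎

### C. Part (c)

Let $M\ge4$, and set
$$
z_1=M^{1/(2q)}e_\iota,\qquad z_2=\sqrt8\,M^{-1/4}\xi,
$$
where $\iota$ is uniform on $\{1,\dots,M\}$ and $\xi$ is independent and uniform on $\{\pm1\}^M$. Then $\alpha\le8^q$. We can therefore fix $\delta$, depending only on $q$, that satisfies the hypothesis of Lemma 3(i) for every $M$. Also $\|z_0\|^2\ge2$, so no large factor decreases the norm of any vector.

Let $\|x\|=1$ and $x'=(I-z_2z_2^T)x$. The Paley–Zygmund inequality gives $|\xi^Tx|\ge\frac12$ with probability at least $3/16$. Independently, Markov's inequality gives $|x_\iota|\le2/\sqrt M$ with probability at least $3/4$. When both events occur, $|x'_\iota|\ge2/\sqrt M$, and so
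$$
\|(I-z_1z_1^T)x'\|\ge\frac{2(M^{1/q}-1)}{\sqrt M}.
$$
With probability $1/(8e)$, the product $\Psi_0$ has exactly two large factors, the first from $z_2$ and the second from $z_1$. Therefore
$$
\mathbb E\log\|\Psi_0x\|\ge-\delta+\frac9{512e}\log\frac{2(M^{1/q}-1)}{\sqrt M}.
$$
Since $q<2$, we can fix $M$ so that the right side is at least $3$.

Write $|x|=\max\{\|x_1\|,\|x_2\|\}$ for $x\in\mathbb R^{2M}$. By Lemma 2, for large $n$ and $\eta=0$,
$$
\mathbb E\log|\Phi_{n,0}x|\ge\log|x|+2\qquad(x\ne0).
$$
The matrix $\Phi_{n,0}$ takes finitely many values, each invertible and continuous in $\eta\in[0,\frac12)$. Hence the inequality holds with $1$ in place of $2$ for small $\eta>0$.

The process $\log|\Phi_{jn,0}x|$, $j\ge0$, now has bounded increments with conditional means at least one. Jensen's inequality gives exponential growth of every moment of positive order, and the strong law for martingales gives almost sure exponential growth. As before, both extend from multiples of $n$ to all times.

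It remains to include the noise. Put $Y_i=\|\Phi_{i,0}\widetilde w_0\|$. Given the regressors, the component of $\widetilde w_i$ along $\Phi_{i,0}\widetilde w_0$ is Gaussian with mean $Y_i$. At distance $t$ from its mean, a Gaussian density is at most $1/t$, whatever its variance. Thus, when $Y_i\ge4$,
$$
\mathbb P\big(\|\widetilde w_i\|\le\sqrt{Y_i}\ \big|\ \text{regressors}\big)\le4/\sqrt{Y_i},
$$
and this is trivially true if the variance is zero. These bounds are almost surely summable. By the Borel–Cantelli lemma, almost surely $\|\widetilde w_i\|>\sqrt{Y_i}$ for all large $i$. ∎
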